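# The Exact Approximation Threshold of High-order Moment Portfolio Optimization via Tempered Difference-of-Convex Programming and Sums-of-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-of-Convex algorithms (DCA) for the Mean-Variance-Skewness-Kurtosis (MVSK) portfolio model converge to KKT points. We determine how far such a point can be from optimal, and how much better any polynomial-time algorithm can do. Let $c$ be a preference vector with $c_4>0$ and $3c_3^2>8c_2c_4$, and put $\Delta=(3c_3^2-8c_2c_4)^2/(256c_4^3)$. Suppose that all zero-cost portfolios have kurtosis at least $\kappa$, which is no restriction when $\kappa=1$. First, the worst optimality gap of a KKT point is exactly $3\Delta/\kappa$. Second, DCA with a suitably tempered concave part reaches the gap $3\Delta/(\kappa+2)$, at a rate independent of the dimension and the data. Third, unless P = NP, the threshold for additive approximation in polynomial time is exactly $3\Delta/(\kappa+2)$ for $\kappa\le3$ and $9\Delta/(5\kappa)$ for $\kappa\ge3$. Thus the guarantee of tempered DCA is optimal up to the Gaussian kurtosis, beyond which a semidefinite lifting improves it.

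## 1. Introduction

The mean-variance model of Markowitz [1] judges a portfolio by two moments of its return. Since returns are often asymmetric and fat-tailed, the model was extended to higher moments [2], with investors favouring large odd moments and small even ones [3]. Weighting the first four moments by a preference vector $c$ gives the MVSK model, in which a quartic polynomial is minimized over the simplex.

Most methods for this model are local. Pham Dinh and Niu [4] applied DCA to it. Niu, Wang, Le Thi and Pham [5], whose paper is our starting point, added a Difference-of-Convex-Sums-of-Squares (DC-SOS) decomposition and a boosting step, and proved convergence to KKT points. Successive convex approximation [6] and affine-normal descent [7] handle larger markets, and in the nonconvex case they also guarantee stationarity.

Less is known about global optimality. Steenkamp [8] proved that the model is convex for all data if $3c_3^2\le8c_2c_4$, and gave further sufficient conditions involving the range of the returns; see also [7]. The Moment-SOS method of [9] solves a perturbed model exactly under a rank condition. NP-hardness is asserted in [5] and expected in [8], but we know of no proof for objectives formed from the moments of an actual sample.

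In this paper we ask how much an investor can lose by accepting the output of DCA, and how much of that loss is unavoidable for efficient algorithms. Our contributions are: (i) the exact worst-case gap of KKT points; (ii) a tempered DCA with a smaller gap and a data-independent iteration bound; (iii) a polynomial-time algorithm and a matching NP-hardness result, for every nonconvex preference vector with $c_4>0$ and every lower bound $\kappa$ on the kurtosis.

In units of $\Delta$, the worst-case gaps are as follows. Every entry is sharp.

| Portfolio | Gap | $\kappa=1$ | $\kappa=3$ | $\kappa=6$ |
|---|---|---|---|---|
| KKT point or local minimizer | $3/\kappa$ | $3$ | $1$ | $1/2$ |
| Minimizer of the convex DC component | $\frac23+\frac1{3\kappa}$ | $1$ | $7/9$ | $13/18$ |
| KKT point of the best tempered model | $\frac3{\kappa+2}$ | $1$ | $3/5$ | $3/8$ |
| Best polynomial-time algorithm, if P ≠ NP | $\min\{\frac3{\kappa+2},\frac9{5\kappa}\}$ | $1$ | $3/5$ | $3/10$ |

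In particular, the fat tails that motivate the model also make it easier to approximate.

Several ingredients come from earlier work.

- The period-by-period form of the objective appears in [7, 8], and DCA for a convex quartic minus a quadratic is discussed in [11].
- In the coordinates of Section 4, the classical convex envelope argument (see [10]) also gives the upper bound $\Delta$. It gives neither the dependence on $\kappa$ nor the hardness.
- Running a local method on a modified objective is the idea of non-oblivious local search [12], and our pointwise inequalities resemble smoothness arguments [13].
- The ellipsoid method is applied to non-monotone vector fields in [14].
- Our reduction follows the use of two-prover games in [15] and the linear encodings of Label Cover in [16, 17].

Section 2 describes the model and Section 3 collects preliminaries. Section 4 treats KKT points and the tempered DCA, Section 5 the lifted algorithm, and Section 6 the hardness. Section 7 discusses the scope of the results. The main proofs are in the appendices.

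## 2. High-order Moment Portfolio Optimization Model

### 2.1. Portfolio inputs

A *market* consists of return vectors $R_1,\dots,R_T\in\mathbb R^n$, where $n\ge2$. We regard vectors indexed by the period $t$ as random variables, multiply them entrywise, and write $\mathbb E$ for the average over $t$. Let $\mu=\mathbb ER$ and $Z=R-\mu$, and let $e$ be the all-ones vector. The portfolio moments are
$$m_1(x)=\mu^\top x,\qquad m_j(x)=\mathbb E(Z^\top x)^j\quad(j=2,3,4).$$
This is the normalization of [7]. Dividing the variance by $T-1$, as in [5], amounts to replacing $c_2$ below by $c_2T/(T-1)$.

**Definition 1.** For $\kappa\ge1$, let $\mathcal M_\kappa$ be the class of markets such that
$$m_4(u)\ge\kappa\,m_2(u)^2\quad\text{whenever } e^\top u=0.\tag{1}$$

By Jensen's inequality, $\mathcal M_1$ contains every market. For comparison, the ratio $m_4/m_2^2$ equals $3$ under a Gaussian law, and $3(\nu-2)/(\nu-4)$ under a multivariate Student law with $\nu>4$ degrees of freedom.

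### 2.2. Mean-Variance-Skewness-Kurtosis portfolio model

Let $\Omega=\{x\in\mathbb R^n_+:e^\top x=1\}$, and let $c\ge0$ with $c_4>0$. The model is
$$f^*=\min_{x\in\Omega}f(x),\qquad f=-c_1m_1+c_2m_2-c_3m_3+c_4m_4.\tag{MVSK}$$
The *gap* of $x\in\Omega$ is $f(x)-f^*$. Put
$$\theta=\frac{3c_3^2}{8c_4}-c_2,\qquad\Delta=\frac{\theta^2}{4c_4}.$$
If $\theta\le0$, then $f$ is convex [8]. **We assume $\theta>0$ throughout.**

## 3. Preliminaries on DCA and complexity

### 3.1. DCA

Let $g$ and $h$ be convex and differentiable. DCA [18] for minimizing $g-h$ over $\Omega$ computes
$$x^k\in\operatorname{argmin}\{g(x)-\langle\nabla h(x^{k-1}),x\rangle:x\in\Omega\}.$$
A point $x\in\Omega$ is a KKT point of a differentiable function $\phi$ over $\Omega$ if and only if $\langle\nabla\phi(x),y-x\rangle\ge0$ for all $y\in\Omega$.

### 3.2. Two known results

**Fact 1 (central-cut ellipsoid method [19, Theorem 3.2.1]).** Given a dimension $p$ and rationals $r,\omega>0$, there is an oracle-polynomial-time procedure that queries rational points $\xi\in\mathbb R^p$, receives for each a nonzero rational vector $g_\xi$, and has the following property. Any closed convex subset of the ball $B(0,r)$ that lies in all the halfspaces $\{\langle g_\xi,\cdot-\xi\rangle\le0\}$ has volume at most $\omega$.

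A *Label Cover* instance consists of a biregular bipartite graph on $I\cup J$, alphabets $\mathcal A$ and $\mathcal B$, and a map $\pi_{ij}:\mathcal A\to\mathcal B$ for each edge $ij$. Labels $p\in\mathcal A$ at $i$ and $q\in\mathcal B$ at $j$ satisfy the edge if $\pi_{ij}(p)=q$.

**Fact 2 ([20, 21]; see [22] for regularity).** For each $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish the following cases:

- (Yes) some labelling satisfies every edge;
- (No) every labelling satisfies at most a fraction $\delta$ of the edges.

## 4. DC formulation and DCA for (MVSK)

### 4.1. A DC-SOS decomposition

The decomposition in [5] is built monomial by monomial. We instead complete the fourth power in each period. With $a=c_3/(4c_4)$, the relation $\mathbb EZ=0$ gives $f=G-H$, where
$$G(x)=-c_1m_1(x)+c_4\,\mathbb E(Z^\top x-a)^4-c_4a^4,\qquad H(x)=\theta\,m_2(x).$$
Up to an affine term, both components are convex sums of squares. Set
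$$w=\sqrt{\theta/(2c_4)},\qquad z(x)=\frac{Z^\top x-a}{w},\qquad\psi(s)=s^4-2s^2.$$
Since $c_4w^4=\Delta$ and $\theta w^2=2\Delta$, we have
$$f(x)=-c_1m_1(x)+\Delta\,\mathbb E\psi(z(x))+C,\qquad C=\theta a^2-c_4a^4.\tag{2}$$

All our upper and lower bounds come from one identity.

**Lemma 1.** *Define*
$$Q(s,d,v)=\Big(2-\frac{4v}3\Big)d^2-\frac{d^4}3+\frac{2v^2}3-\frac23\,(d^2+3sd-v)^2.$$
*For all real $s,d,v$,*
$$\psi(s)-\psi(s+d)+(\psi'(s)+4vs)\,d=Q(s,d,v).\tag{3}$$
*Hence, for $x,y\in\Omega$, $s=z(x)$, $d=z(y)-z(x)$ and any $v\in\mathbb R^T$,*
$$f(x)-f(y)+\langle\nabla f(x),y-x\rangle+4\Delta\,\mathbb E[vsd]=\Delta\,\mathbb E\,Q(s,d,v).\tag{4}$$

Indeed, both sides of (3) expand to $2d^2-6s^2d^2-4sd^3-d^4+4vsd$. Averaging (3) and using (2) gives (4), because the terms in $m_1$ cancel.

### 4.2. Global quality of KKT points

For $\lambda\in[0,1]$, define the *tempered objective*
$$f_\lambda=G-\lambda H.$$
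It is the MVSK objective with the variance weight raised from $c_2$ to $c_2+(1-\lambda)\theta$. Thus $f_1=f$, and $f_0$ is convex. Gaps are always measured with the original objective $f$. Let
$$\gamma(\lambda,\kappa)=\frac23(1-\lambda)^2+\frac{(1+2\lambda)^2}{3\kappa}.$$
The following theorem is proved in Appendix A.

**Theorem 1 (exact gap of KKT points).** *Let $\kappa\ge1$ and $\lambda\in[0,1]$.*

*(i) (upper bound) For every market in $\mathcal M_\kappa$ and all $x,y\in\Omega$,*
$$f(x)-f(y)+\langle\nabla f_\lambda(x),y-x\rangle\le\gamma(\lambda,\kappa)\Delta.\tag{5}$$
*In particular, every KKT point of $f_\lambda$ over $\Omega$ has gap at most $\gamma(\lambda,\kappa)\Delta$.*

*(ii) (sharpness) Let $c_1>0$ and $\varepsilon>0$. There is a two-asset market in $\mathcal M_\kappa$ in which the equally weighted portfolio is a KKT point of $f_\lambda$ with gap at least $(\gamma(\lambda,\kappa)-\varepsilon)\Delta$. For $\lambda=1$, this portfolio can be made a strict local minimizer of $f$.*

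With $\lambda=1$, any method converging to a KKT point of (MVSK) ends within $3\Delta/\kappa$ of the optimum, from any initial point. This covers the four algorithms of [5]. For example, if $c=(1,1,2,1)$, every KKT point in every market has gap at most $3/16$.

The choice $\lambda=1$ is never the best one. The function $\gamma(\cdot,\kappa)$ is minimized at
$$\lambda_\kappa=\frac{\kappa-1}{\kappa+2},\qquad\text{where}\quad\gamma(\lambda_\kappa,\kappa)=\frac3{\kappa+2}.$$

### 4.3. Tempered DCA

> **Algorithm 1: Tempered DCA for (MVSK)**
>
> **Input:** $\lambda\in[0,1]$ and an integer $N\ge1$.
> 1. Compute $x^0\in\operatorname{argmin}_\Omega G$.
> 2. For $k=1,\dots,N$, compute $x^k\in\operatorname{argmin}\{G(x)-\lambda\langle\nabla H(x^{k-1}),x\rangle:x\in\Omega\}$.
>
> **Output:** an iterate $\hat x$ with the smallest value of $f$.

Appendix B proves the following bound.

**Theorem 2 (convergence of tempered DCA).** *For every market in $\mathcal M_\kappa$,*
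$$f(\hat x)-f^*\le\Big(\gamma(\lambda,\kappa)+\frac6N\Big)\Delta.$$

For $\kappa=1$ we have $\lambda_\kappa=0$, so Step 1 alone attains the gap $\Delta$. Section 6 shows that this cannot be improved in polynomial time unless P = NP. Without information on the market, an optimal worst-case strategy is therefore to raise the variance weight to $3c_3^2/(8c_4)$ and solve one convex program.

## 5. Semidefinite lifting technique

In Section 4 the variable $v$ of Lemma 1 is the constant $1-\lambda$. We now let it be the period-dependent variance of a Gaussian zero-cost portfolio. Condition (1) can then be used twice, once for $d$ and once for $v$. Put
$$\hat\kappa=\max\{1,\kappa/3\},\qquad\beta=\frac{4\hat\kappa}{\kappa+2\hat\kappa},\qquad
\Gamma(\kappa)=\frac3{\kappa+2\hat\kappa}=\begin{cases}\dfrac3{\kappa+2},&1\le\kappa\le3,\\[2mm]\dfrac9{5\kappa},&\kappa\ge3.\end{cases}$$

### 5.1. Lifted cuts

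Let $\mathcal K$ be the set of symmetric positive semidefinite $n\times n$ matrices $M$ with nonnegative entries and $e^\top Me=1$. It contains $yy^\top$ for every $y\in\Omega$. For $M\in\mathcal K$, set
$$x=Me\in\Omega,\qquad s=z(x),\qquad v=\frac{Z^\top(M-xx^\top)Z}{w^2}.$$
For a symmetric matrix $U$, write $u=Ue$ and define the linear functional
$$L_M(U)=\langle\nabla f(x),u\rangle+\Delta\,\mathbb E\left[4vs\,\frac{Z^\top u}{w}+\Big(\frac{4v}3-\beta\Big)\frac{Z^\top UZ-2(Z^\top x)(Z^\top u)}{w^2}\right].$$

**Proposition 1.** *For every market in $\mathcal M_\kappa$, every $M\in\mathcal K$ and every $y\in\Omega$,*
$$f(Me)-f(y)+L_M(yy^\top-M)\le\Gamma(\kappa)\Delta.$$

The proof is in Appendix C. Taking $y$ optimal, we see that either $Me$ has gap at most $\Gamma(\kappa)\Delta$, or $L_M$ strictly separates $M$ from $yy^\top$.

### 5.2. The lifted algorithm

> **Algorithm 2: Lifted cutting-plane method for (MVSK)**
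>
> Run the procedure of Fact 1 in the affine space of symmetric matrices with $e^\top Me=1$, using the parameters of Appendix D. Answer a query $M$ as follows.
> 1. If $M\notin\mathcal K$, return a hyperplane separating $M$ from $\mathcal K$.
> 2. If $M\in\mathcal K$, record $Me$. Stop if $L_M$ is constant on the affine space. Otherwise return the cut $L_M(\cdot-M)\le0$.
>
> **Output:** a recorded portfolio with the smallest value of $f$.

**Theorem 3 (polynomial-time guarantee).** *Given rational $c$, $\kappa\ge1$, $\varepsilon>0$ and a rational market in $\mathcal M_\kappa$, Algorithm 2 returns a portfolio with gap at most $\Gamma(\kappa)\Delta+\varepsilon$. It is deterministic and runs in time polynomial in the binary length of its input.*

The proof is in Appendix D.

Note that $\kappa$ need not be known. It enters the algorithms only through $\lambda\in[0,1]$ and $\beta\in[4/5,4/3]$, and the bounds (5) and (7) are quadratic in these parameters. Trying a grid of $O(\varepsilon^{-1/2})$ values and keeping the best portfolio adds at most $\varepsilon\Delta$ to the gap.

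## 6. Hardness of approximation for (MVSK)

The next theorem, proved in Appendix E, shows that Theorem 3 is optimal.

**Theorem 4 (matching hardness).** *Fix a rational $c\ge0$ with $c_4>0$ and $\theta>0$, and fix $\kappa\ge1$ and $0<\varepsilon<\Gamma(\kappa)$. Given a rational market in $\mathcal M_\kappa$ and a rational $\tau$, it is NP-hard to distinguish*
$$f^*\le\tau\qquad\text{from}\qquad f^*>\tau+(\Gamma(\kappa)-\varepsilon)\Delta.$$
*This holds even when all assets have the same mean.*

Evaluating $f$ at a portfolio with gap at most $(\Gamma(\kappa)-\varepsilon)\Delta$ would distinguish the two cases. Together with Theorem 3, this gives our main conclusion.

**Corollary 1.** *Unless P = NP, the infimum of the gaps that a polynomial-time algorithm can guarantee on $\mathcal M_\kappa$ is exactly*
$$\boxed{\ \min\Big\{\frac3{\kappa+2},\ \frac9{5\kappa}\Big\}\cdot\frac{(3c_3^2-8c_2c_4)^2}{256\,c_4^3}.\ }$$

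In particular, among preference vectors with $c_4>0$, the convexity condition $3c_3^2\le8c_2c_4$ of [8] is the exact boundary of tractability over all markets.

## 7. Conclusion and perspectives

We have found the exact worst-case gap of KKT points of the MVSK model and the exact limit of polynomial-time approximation. The two differ by the factor $(\kappa+2)/\kappa$ for $\kappa\le3$, and by $5/3$ for $\kappa\ge3$. In the first range, tempering the concave part of DCA removes the whole difference.

These are additive worst-case results, and their scope has three limits.

1. They can be pessimistic on particular data. Of the three synthetic preference vectors in [5], two give convex models. The third, $c=(10,1,10,1)$, has $\Delta\approx333$, far above the differences between solvers observed there.
2. The hard markets contain returns that grow polynomially with the instance size. Some growth is necessary: for fixed $c$ and uniformly bounded returns, the approximation scheme of [23] reaches any fixed additive accuracy in polynomial time.
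3. When $n\ge T$, zero-cost portfolios generically span all centred return vectors, so $\kappa$ is close to $1$. Large values of $\kappa$ are mainly relevant to long samples.

It remains open to determine the corresponding thresholds, as functions of $\kappa$, when short sales are allowed or when moments beyond the fourth are included.

## Appendix A. Proof of Theorem 1

**(i)** Let $s=z(x)$, $d=z(y)-z(x)$ and $D=\mathbb Ed^2$. Since $\mathbb Ed=0$,
$$\langle\nabla H(x),y-x\rangle=2\theta w^2\,\mathbb E[(s+a/w)d]=4\Delta\,\mathbb E[sd].$$
As $f_\lambda=f+(1-\lambda)H$, the left side of (4) with $v\equiv1-\lambda$ equals the left side of (5). Condition (1) for $u=y-x$ gives $\mathbb Ed^4\ge\kappa D^2$. Dropping the last square in $Q$, we obtain
$$f(x)-f(y)+\langle\nabla f_\lambda(x),y-x\rangle\le\Delta\Big[\frac23(1-\lambda)^2+\frac23(1+2\lambda)D-\frac\kappa3D^2\Big].\tag{6}$$
The bracket is largest at $D=(1+2\lambda)/\kappa$, where it equals $\gamma(\lambda,\kappa)$. This proves (5). At a KKT point the inner product is nonnegative, and we take $y$ optimal.

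**(ii)** Take an odd $T>\max\{3,2\kappa\}$ and $\eta\in(0,1)$, and put $\kappa_T=\max\{\kappa,T/(T-1)\}$.

For $r\in(0,1]$, consider the vector $d\in\mathbb R^T$ with one pair of entries $\pm1$, with $(T-3)/2$ pairs $\pm r$, and with $d_T=0$. The ratio $\mathbb Ed^4/(\mathbb Ed^2)^2$ is continuous in $r$, equals $T/(T-1)$ at $r=1$, and tends to $T/2$ as $r\to0$. Choose $r$ so that it equals $\kappa_T$. Then rescale $d$ so that
$$D=\mathbb Ed^2=(1+\eta)(1+2\lambda)/\kappa_T.$$

For $t<T$ let $s_t=(1-\lambda-d_t^2)/(3d_t)$, and choose $s_T$ so that $\mathbb Es=-a/w$. Define
$$Z_t=\big(a+w(s_t+d_t),\ a+w(s_t-d_t)\big).$$
Then $\mathbb EZ=0$. The centred return of a zero-cost portfolio is a multiple of $d$, so the market lies in $\mathcal M_\kappa$ for any choice of $\mu$.

Let $\bar x=(1/2,1/2)$ and $y=(1,0)$, so that $z(\bar x)=s$ and $z(y)=s+d$. Since $c_1>0$, we can choose $\mu_1-\mu_2$ so that $\langle\nabla f_\lambda(\bar x),y-\bar x\rangle=0$. Then $\bar x$ is a KKT point of $f_\lambda$.

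The last square in $Q(s_t,d_t,1-\lambda)$ vanishes for $t<T$ and equals $(1-\lambda)^2$ for $t=T$. By (4),
$$\frac{f(\bar x)-f(y)}\Delta=\Big(1-\frac1T\Big)\frac23(1-\lambda)^2+(1-\eta^2)\frac{(1+2\lambda)^2}{3\kappa_T}.$$
This tends to $\gamma(\lambda,\kappa)$ as $T\to\infty$ and $\eta\to0$.

If $\lambda=1$, then $s_t=-d_t/3$ for $t<T$. The second derivative of $f$ at $\bar x$ along $y-\bar x$ is
$$\Delta\,\mathbb E[(12s^2-4)d^2]=\Delta\Big(\frac43\kappa_TD^2-4D\Big)=4\eta D\Delta>0.$$
Hence $\bar x$ is a strict local minimizer on the segment $\Omega$. ∎

## Appendix B. Proof of Theorem 2

Let $y$ be optimal for (MVSK). Optimality of $x^k$ in its subproblem gives
$$\langle\nabla G(x^k)-\lambda\nabla H(x^{k-1}),y-x^k\rangle\ge0.$$
Combining this with (5),
$$f(x^k)-f^*\le\gamma(\lambda,\kappa)\Delta+\lambda\langle\nabla H(x^k)-\nabla H(x^{k-1}),y-x^k\rangle.$$
Since $H$ is a quadratic form, the last inner product equals
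$$H(y-x^{k-1})-H(y-x^k)-H(x^k-x^{k-1}).$$
Summing over $k$ and using $H\ge0$ and $\lambda\le1$, we get
$$\frac1N\sum_{k=1}^N\big(f(x^k)-f^*\big)\le\gamma(\lambda,\kappa)\Delta+\frac{H(y-x^0)}N.$$

Here $H(y-x^0)=2\Delta D$ with $D=\mathbb E(z(y)-z(x^0))^2$. Apply (6) at $x=x^0$ with the parameters $\lambda=0$ and $\kappa=1$. Its left side is nonnegative, because $x^0$ minimizes $G$ and $y$ minimizes $f$. Hence $2+2D-D^2\ge0$, so $D\le1+\sqrt3<3$ and $H(y-x^0)\le6\Delta$. ∎

## Appendix C. Proof of Proposition 1

Let $W=M-xx^\top$. The Cauchy–Schwarz inequality for $M$ gives $(u^\top Me)^2\le u^\top Mu$ for all $u$, so $W\succeq0$. Also $We=0$.

Let $u$ be a centred Gaussian vector with covariance $W$. Then $e^\top u=0$ almost surely, and $Z_t^\top u$ is centred Gaussian with variance $w^2v_t$. Taking the expectation of (1) over $u$ and using Jensen's inequality,
$$3w^4\,\mathbb Ev^2=\mathbb E_u\,m_4(u)\ge\kappa\big(\mathbb E_u\,m_2(u)\big)^2=\kappa w^4(\mathbb Ev)^2.$$
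We also have $\mathbb Ev^2\ge(\mathbb Ev)^2$. Therefore
$$\mathbb Ev^2\ge\hat\kappa\,(\mathbb Ev)^2.$$

Let $d=z(y)-z(x)$ and $U=yy^\top-M$. Then $Ue=y-x$ and
$$Z^\top UZ-2(Z^\top x)\big(Z^\top(y-x)\big)=w^2(d^2-v).$$
By (4),
$$\begin{aligned}
\frac{f(x)-f(y)+L_M(U)}\Delta&=\mathbb E\Big[Q(s,d,v)+\Big(\frac{4v}3-\beta\Big)(d^2-v)\Big]\\
&=\mathbb E\Big[(2-\beta)d^2-\frac{d^4}3+\beta v-\frac{2v^2}3-\frac23(d^2+3sd-v)^2\Big].
\end{aligned}$$
With $D=\mathbb Ed^2$ and $V=\mathbb Ev$, this is at most
$$(2-\beta)D-\frac\kappa3D^2+\beta V-\frac{2\hat\kappa}3V^2\le\frac{3(2-\beta)^2}{4\kappa}+\frac{3\beta^2}{8\hat\kappa}.\tag{7}$$
So far $\beta$ could be any real number. For $\beta=4\hat\kappa/(\kappa+2\hat\kappa)$, the right side equals $(3\kappa+6\hat\kappa)/(\kappa+2\hat\kappa)^2=\Gamma(\kappa)$. ∎

## Appendix D. Proof of Theorem 3

**Parameters.** As coordinates on the affine space, use the $p=n(n+1)/2-1$ entries $M_{ij}$ with $i\le j$ and $(i,j)\ne(n,n)$. Then $\mathcal K\subset[0,1]^p\subset B(0,n)$.

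The set $\mathcal K$ contains the cube of side $1/(2n^4)$ centred at $M^\circ=(I_n+ee^\top)/(n^2+n)$. Indeed, within this cube the absolute changes of all matrix entries sum to at most $1/(2n^2)$. Every entry and every eigenvalue of $M^\circ$ is at least $1/(n^2+n)\ge1/(2n^2)$.

After substituting $s=z(x)$, only even powers of $w$ occur in $L_M(U)$. It is therefore a polynomial of fixed degree in $(M,U)$, with rational coefficients computable in polynomial time. Let $B_0$ be one plus the sum of the absolute values of these coefficients. Then
$$|L_M(M'-M'')|\le B_0\qquad\text{for all }M,M',M''\in\mathcal K.$$
Put $\delta=\min\{1,\varepsilon/B_0\}$, and use Fact 1 with $r=n$ and $\omega=\frac12(\delta/(2n^4))^p$.

If $M\notin\mathcal K$, a separating hyperplane comes from a negative entry, or from a rational $u$ with $u^\top Mu<0$ found by symmetric Gaussian elimination. So the algorithm runs in polynomial time.

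**Correctness.** Let $y$ be optimal and let
$$\mathcal S=(1-\delta)yy^\top+\delta\mathcal K\subset\mathcal K.$$
Its volume is at least $2\omega$.

Suppose that no recorded portfolio has gap at most $\Gamma(\kappa)\Delta+\varepsilon$. By Proposition 1, each query $M\in\mathcal K$ satisfies $L_M(yy^\top-M)<-\varepsilon$. Hence the algorithm does not stop early, and
$$L_M(M'-M)<-\varepsilon+\delta B_0\le0\qquad\text{for all }M'\in\mathcal S.$$
The cuts at queries outside $\mathcal K$ also retain $\mathcal S$. Fact 1 now gives $\operatorname{vol}\mathcal S\le\omega$, a contradiction. ∎

## Appendix E. Proof of Theorem 4

**Step 1: an extremal two-point law.** Put
$$h=\min\{\kappa,3\},\qquad v=\frac3{h+2},\qquad s=-\frac13\sqrt{(h-1)v}.$$
The roots of $X^2+3sX-v$ have opposite signs, so they support a random variable $\zeta$ with mean zero. From $\zeta^2=v-3s\zeta$ we get
$$\mathbb E\zeta^2=v\le1,\qquad\mathbb E\zeta^4=v^2+9s^2v=hv^2.$$
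Taking expectations in (3) with $d=\zeta$ gives
$$\Phi:=\psi(s)-\mathbb E\psi(s+\zeta)=2v-\frac{h+2}3v^2=\frac3{h+2}.$$
Thus $(h/\kappa)\Phi=\Gamma(\kappa)$. Fix a rational $\rho\in(0,h/\kappa)$ with $\rho\Phi>\Gamma(\kappa)-\varepsilon/2$. Note that $\rho<1$.

Now perturb $s$ and the two-point law slightly, keeping $\mathbb E\zeta=0$, so that $a+ws$, the values of $w\zeta$ and their probabilities are rational. From here on, $s,\zeta,\Phi$ denote the perturbed objects. Let
$$\kappa_0=\mathbb E\zeta^4/(\mathbb E\zeta^2)^2,\qquad h'=\min\{\kappa_0,3\}.$$
By continuity, we may assume
$$s^2<2,\qquad\mathbb E\zeta^2<2,\qquad\rho/h'<1/\kappa,\qquad\rho\Phi>\Gamma(\kappa)-\varepsilon/2.$$
Finally, choose a rational $\delta\in(0,1/2]$ with
$$\rho+\delta<1,\qquad\rho/h'+\delta\le1/\kappa,\qquad17\delta<\varepsilon/2.$$
All these constants depend only on $c$, $\kappa$ and $\varepsilon$.

**Step 2: the market.** Take a Label Cover instance from Fact 2 with this $\delta$. Create one asset for each pair $(i,p)\in I\times\mathcal A$ and one for each pair $(j,q)\in J\times\mathcal B$. For $x\in\mathbb R^n$, write $\xi=(|I|+|J|)\,x$ and $\xi_j=(\xi_{j,q})_{q\in\mathcal B}$. Let $r_1,\dots,r_P$ be the linear forms
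$$\sum_p\xi_{i,p}-e^\top x,\qquad\sum_q\xi_{j,q}-e^\top x,\qquad\xi_{j,q}-\sum_{p:\,\pi_{ij}(p)=q}\xi_{i,p}.$$
They are indexed, respectively, by $i\in I$, by $j\in J$, and by an edge $ij$ together with a label $q$.

Let $\Lambda$ be the least positive integer with $\psi(\Lambda\delta/w)\ge P/\delta$. We specify a period by the return of $x$ in it, which is a linear form in $x$. There are three kinds of periods.

- *Test periods*, of total probability $\rho$. Choose $j\in J$ uniformly and independent copies $(\zeta_q)_{q\in\mathcal B}$ of $\zeta$. The return is $(a+ws)\,e^\top x+w\sum_q\zeta_q\xi_{j,q}$.
- *Penalty periods*, of total probability $\delta$. Choose $l\le P$ and a sign uniformly. The return is $a\,e^\top x\pm\Lambda r_l(x)$.
- A *balancing period*, of probability $1-\rho-\delta$. The return is $b\,e^\top x$, where $b$ solves $\rho(a+ws)+\delta a+(1-\rho-\delta)b=0$.

Since $\mathcal B$ is fixed, the probabilities have a common denominator of order $|J|P$. Repeating periods makes them equally likely, so we obtain a rational market in polynomial time. Every asset has mean zero, so the returns above equal $Z^\top x$. By (2), for $x\in\Omega$,
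$$F(x):=\frac{f(x)-C}\Delta=\rho\,\mathbb E_{j,\zeta}\,\psi\Big(s+\sum_q\zeta_q\xi_{j,q}\Big)+\frac\delta P\sum_{l=1}^P\psi\Big(\frac{\Lambda r_l(x)}w\Big).\tag{8}$$

**Step 3: the market lies in $\mathcal M_\kappa$.** Let $e^\top x=0$. The return in the balancing period is zero. For each $j$,
$$\mathbb E\Big(\sum_q\zeta_q\xi_{j,q}\Big)^4=(\mathbb E\zeta^2)^2\Big[3\|\xi_j\|_2^4+(\kappa_0-3)\|\xi_j\|_4^4\Big]\ge h'\Big[\mathbb E\Big(\sum_q\zeta_q\xi_{j,q}\Big)^2\Big]^2.$$
Let $A_1$ and $A_2$ be the second moments of $Z^\top x$ conditional on a test period and on a penalty period. By Jensen's inequality,
$$m_2(x)=\rho A_1+\delta A_2,\qquad m_4(x)\ge\rho h'A_1^2+\delta A_2^2.$$
The Cauchy–Schwarz inequality then gives
$$m_2(x)^2\le(\rho/h'+\delta)\,m_4(x)\le m_4(x)/\kappa.$$

**Step 4: the Yes case.** Let $\xi$ be the indicator vector of a labelling that satisfies all edges. Then $x\in\Omega$, every $r_l(x)$ vanishes, and each $\xi_j$ is a standard basis vector. By (8),
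$$F(x)=\rho\,\mathbb E\psi(s+\zeta)=\rho\psi(s)-\rho\Phi.$$
Hence $f^*\le\tau$, where $\tau:=C+\Delta\rho\,\mathbb E\psi(s+\zeta)$. This number is rational because $\psi$ is even and $w^2$, $ws$ and the values of $w\zeta$ are rational.

**Step 5: the No case.** We show that every $x\in\Omega$ satisfies
$$F(x)\ge\rho\psi(s)-17\delta.\tag{9}$$
Recall that $\psi$ is even, is increasing on $[1,\infty)$, and satisfies $\psi\ge-1$. Also $\psi(s)\le0$, since $s^2<2$.

*Case 1: $|r_l(x)|>\delta$ for some $l$.* The definition of $\Lambda$ forces $\Lambda\delta/w>1$, so the corresponding summand of (8) contributes at least $1$. Thus
$$F(x)\ge1-\delta-\rho>0\ge\rho\psi(s).$$

*Case 2: $|r_l(x)|\le\delta$ for all $l$.* The weights $\xi$ at each vertex are nonnegative, with sum in $[1-\delta,1+\delta]$. Label the vertices independently, with probabilities proportional to these weights. For every edge $ij$,
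$$\|\xi_j\|_2^2\le\sum_q\xi_{j,q}\Big(\delta+\sum_{p:\,\pi_{ij}(p)=q}\xi_{i,p}\Big)\le\delta(1+\delta)+(1+\delta)^2\Pr[ij\text{ is satisfied}].$$
Average this over the edges. By regularity $j$ is uniform, and the expected fraction of satisfied edges is at most $\delta$. Hence
$$\mathbb E_j\|\xi_j\|_2^2\le\delta(1+\delta)(2+\delta)\le4\delta.$$
The variable $Y=\sum_q\zeta_q\xi_{j,q}$ therefore has $\mathbb EY=0$ and $\mathbb EY^2\le8\delta$. By convexity of the fourth power,
$$\mathbb E\psi(s+Y)\ge s^4-2s^2-2\,\mathbb EY^2\ge\psi(s)-16\delta.$$
The penalty sum in (8) is at least $-\delta$, and (9) follows.

Consequently, in the No case,
$$f^*\ge\tau+(\rho\Phi-17\delta)\Delta>\tau+(\Gamma(\kappa)-\varepsilon)\Delta.$$
Together with Steps 3 and 4 and Fact 2, this proves the theorem. ∎
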